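# THE COMPARISON OF LARGE COMPOUND EXPERIMENTS FOR FINITELY MANY COMPLETELY SPECIFIED DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**1. Summary.** Suppose that each of $n$ independent observations comes from one of $k$ known distributions, the $n$ parameters being arbitrary. When the labels of the components are disregarded, there remains an experiment whose parameter is the vector of proportions of the $k$ states. Hannan and Robbins [1], for $k=2$, estimated this parameter (Sec. 4) and used this experiment to bound the risk of invariant decision functions (Sec. 6). We ask when one such experiment is sufficient for another, so that it is at least as good in every decision problem.

Blackwell [2] raised the corresponding question for $n$ observations with a common parameter. It has been answered for generic pairs, in terms of Rényi divergences, by Mu, Pomatto, Strack and Tamuz [4] for two parameter values, and by Farooq, Fritz, Haapasalo and Tomamichel [5] for finitely many values and finite sample spaces. These theorems keep the parameter set fixed, whereas in the compound case it grows with $n$. Recent work on the compound case [6], [7] concerns approximation by product and normal laws.

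Let $E$ and $F$ be any two systems of $k$ distributions. Let $m_n\le n$ be the largest number of unlabelled $F$-observations that can be reproduced *exactly* from $n$ observations of $E$, whatever the parameters. Formula (3.3) defines a number $r(E,F)$ from the Hellinger transforms of a single component, one of the mixing vectors being allowed to be complex. We prove the following.

- Always $m_n\le n\,r(E,F)$. The rate $r(E,F)$ is attained once an arbitrarily small amount of noise is added to $F$ (Theorems 1 and 2).
- Without noise, $m_n/n\to r(E,F)$, except possibly when the closed convex hull of the likelihood vectors of $F$ lies in that of $E$ and touches its relative boundary (Theorem 3).
- The compound experiment of $E$ is eventually sufficient for that of every noisy version of $F$ if and only if $r(E,F)=1$ (Theorem 4).
- For $k=2$ this last condition is ordinary sufficiency. For $k=3$ it is strictly weaker, and for large $k$ much weaker (Theorems 5 and 6).

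The same statements hold for independent samples from the mixtures of the $k$ distributions. They thus answer Blackwell's question, with the qualifications above, for a class of models with a continuum of parameters.

**2. Formulation and reduction of the problem.** Let $E=(P_1,\dots,P_k)$ and $F=(Q_1,\dots,Q_k)$ be systems of probability measures on two standard Borel spaces. Write $E\ge F$ if some Markov kernel carries $P_\theta$ to $Q_\theta$ for every $\theta$.

For $\boldsymbol\theta\in\{1,\dots,k\}^n$ let $P_{\boldsymbol\theta}=P_{\theta_1}\times\cdots\times P_{\theta_n}$. For $m\le n$ let $Q_{\boldsymbol\theta,m}$ be the average of $Q_{\theta_{i_1}}\times\cdots\times Q_{\theta_{i_m}}$ over all sequences of $m$ distinct indices. We write $E^n\succeq F^m$ if there is a Markov kernel $K$ with

$$KP_{\boldsymbol\theta}=Q_{\boldsymbol\theta,m}\qquad\text{for all }\boldsymbol\theta. \tag{2.1}$$

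Such a kernel may be averaged over the permutations of its argument. Hence $E^n\succeq F^n$ says that the first compound experiment, restricted to symmetric sets, is sufficient for the second.

Let $s(z)$ denote the sum of the coordinates of a vector $z$. For $z\in\mathbb C^k$ put $P_z=\sum z_\theta P_\theta$ and $Q_z=\sum z_\theta Q_\theta$. Multiplying (2.1) by $z_{\theta_1}\cdots z_{\theta_n}$ and summing gives

$$KP_z^n=s(z)^{n-m}Q_z^m,\qquad z\in\mathbb C^k. \tag{2.2}$$

Both sides are homogeneous polynomials in $z$, so (2.2) holds as soon as it holds for probability vectors. Comparison of coefficients then returns (2.1) for the symmetrized kernel. Thus $E^n\succeq F^m$ if and only if one kernel carries $P_p^n$ to $Q_p^m$ for all probability vectors $p$.

Let $m_n(E,F)$ be the largest $m\le n$ with $E^n\succeq F^m$. Products of kernels show that $m_n$ is superadditive, so that

$$\rho(E,F)=\lim_{n\to\infty} m_n(E,F)/n$$

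exists.

Put $\bar p=(1/k,\dots,1/k)$, $\bar P=P_{\bar p}$ and $\bar Q=Q_{\bar p}$. For $0<\epsilon<1$, the *noisy version* $F_\epsilon$ consists of the measures $(1-\epsilon)Q_\theta+\epsilon\bar Q$. Clearly $F\ge F_\epsilon$, and $E\ge F$ implies $E_\epsilon\ge F_\epsilon$. When noise is added repeatedly, the factors $1-\epsilon$ multiply.

The letters $c$ and $C$ will denote positive constants, not always the same.

**3. Hellinger transforms of complex mixtures.** The densities $f_z=dP_z/d\bar P$ and $g_z=dQ_z/d\bar Q$ are bounded functions, depend linearly on $z$, and equal $1$ at $z=\bar p$. Let

$$\mathcal C(E)=\{p\in\mathbb R^k:\ s(p)=1,\ \operatorname{ess\,inf}f_p>0\}.$$

This relatively open convex set contains the positive probability vectors, and may also contain vectors with negative coordinates. Each of its points has the form $c\bar p+(1-c)p'$ with $0<c<1$ and $p'\in\mathcal C(E)$. Therefore

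$$\mathcal C(E)\subset\mathcal C(F)\iff Q_p\ge0\ \text{ for all }p\in\mathcal C(E). \tag{3.1}$$

A *list* consists of vectors $z_0,\dots,z_d$ with $s(z_j)=1$ and real exponents $\alpha_0,\dots,\alpha_d$ with sum $1$. Here $d\ge0$, and two kinds of list are admitted.

- *First kind:* $\alpha_j>0$ and $z_j\in\mathcal C(E)$ for all $j$.
- *Second kind:* $\alpha_j<0$ and $z_j\in\mathcal C(E)$ for $j\ge1$, while $z_0\in\mathbb C^k$.

The Hellinger transform of $E$ at a list is

$$H_E=\int\prod_{j=0}^d|f_{z_j}|^{\alpha_j}\,d\bar P. \tag{3.2}$$

For the first kind the integrand is a concave function of $(f_{z_0},\dots,f_{z_d})$, so $H_E\le1$. For the second kind it is $|f_{z_0}|^{\alpha_0}\tau^{1-\alpha_0}$, where $\tau$ is a weighted geometric mean of the other densities. This expression is jointly convex and nonincreasing in $\tau$, and $\tau$ is concave. The integrand is therefore convex, and $H_E\ge1$.

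If $\mathcal C(E)\not\subset\mathcal C(F)$, put $r(E,F)=0$. Otherwise $H_F$ is defined at the same lists, and we put

$$r(E,F)=\min\left\{1,\ \inf\frac{\log H_E}{\log H_F}\right\}, \tag{3.3}$$

the infimum being over all lists with $H_F\ne1$.

Suppose that (2.2) holds with $m\ge1$. For $p\in\mathcal C(E)$ the measure $Q_p^m$ is nonnegative, and so is its marginal $Q_p$. Hence $\mathcal C(E)\subset\mathcal C(F)$. Let $(X_1,\dots,X_n)$ have law $\bar P^n$, and generate $(Y_1,\dots,Y_m)$ from it by $K$. When $s(z)=1$, (2.2) says that $\prod g_z(Y_i)$ is the conditional expectation of $\prod f_z(X_i)$ given the $Y_i$. Jensen's inequality gives $H_E^n\le H_F^m$ for the first kind of list and $H_E^n\ge H_F^m$ for the second. This establishes

**THEOREM 1.** *For all $E$, $F$ and $n$, $\ m_n(E,F)\le n\,r(E,F)$.*

In particular $r(E,F)=1$ if $E\ge F$. We shall also use

$$r(E,G)\ge r(E,F)\,r(F,G),\qquad r(E_\epsilon,F_\epsilon)=r(E,F), \tag{3.4}$$

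$$r(E,F_\epsilon)\downarrow r(E,F)\quad\text{as }\epsilon\downarrow0. \tag{3.5}$$

The first relation follows from the definition. The second holds because $z\mapsto(1-\epsilon)z+\epsilon\bar p$ is a bijection of the hyperplane $s(z)=1$.

In (3.5), monotonicity and the lower bound follow from (3.4). If the limit is positive, then $(1-\epsilon)Q_p+\epsilon\bar Q\ge0$ for all $p\in\mathcal C(E)$ and all $\epsilon$, so $\mathcal C(E)\subset\mathcal C(F)$ by (3.1). At each list $H_{F_\epsilon}\to H_F$ by bounded convergence, and (3.5) follows.

**4. Generating functions and their convex envelope.** In Sections 4 to 6 the sample spaces $X$ and $Y$ are finite, and null outcomes have been deleted, so that $\bar P$ and $\bar Q$ are positive vectors. We fix $0<\epsilon<1$ and positive integers $a,b$ with $a/b\le r(E,F)$. With $\kappa=b/a\ge1$ we have

$$H_F\ge H_E^\kappa\ \ \text{(first kind)},\qquad H_F\le H_E^\kappa\ \ \text{(second kind)}. \tag{4.1}$$

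Let $L\subset\mathbb C^X$ be the span of the $P_\theta$. If $z$ is real and $P_z=0$, the whole line $\bar p+\mathbb Rz$ lies in $\mathcal C(E)$, and (3.1) forces $Q_z=0$. Hence $TP_z=Q_z$ defines a linear map on $L$, which takes positive vectors to positive vectors. Extend $T$ to a real matrix on $\mathbb C^X$ with $s(Tx)=s(x)$. Its entries may be negative.

Write $w=(x,y)\in\mathbb C^X\times\mathbb C^Y$, $\langle y,y'\rangle=\sum y_iy_i'$ and $t(y)=\langle y,\bar Q\rangle$. Moduli, powers, products and inequalities of vectors are taken coordinatewise. Define

$$V=V_1\cup V_2,\qquad V_1=L\times\mathbb C^Y,\qquad V_2=\mathbb C^X\times\mathbb C\mathbf 1,$$

and let $V_+$ be the set of points of $V$ with all coordinates positive.

Suppose that $G=\sum c_{\mu\nu}x^\mu y^\nu$ is homogeneous of degree $n$ in $x$ and $m$ in $y$, and that

$$c_{\mu\nu}\ge0,\qquad G(x,y)=s(x)^{n-m}\langle y,Tx\rangle^m\quad\text{on }V. \tag{4.2}$$

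The identity on $V_2$ says that $c_{\mu\nu}/\binom n\mu$ is a Markov kernel from count vectors $\mu$ to count vectors $\nu$. The identity on $V_1$ says that it carries the counts of $P_p^n$ to those of $Q_p^m$. Thus (4.2) implies $E^n\succeq F^m$. We shall construct such a polynomial for a noisy version of $F$.

Put

$$A(w)=s(x)^{\kappa-1}\langle y,Tx\rangle,\qquad \sigma(w)=s(x)^\kappa t(y),$$

$$A_l=(1-\epsilon)^lA+[1-(1-\epsilon)^l]\sigma .$$

Then $A_l$ is the function $A$ belonging to $F$ with noise added $l$ times. It is positive on $V_+$. At complex points $|A_l|$ is single-valued and continuous, and $A_l^a$ is a polynomial.

A function is called *homogeneous* if it has degree $\kappa$ in $x$ and degree $1$ in $y$. A *monomial* is a function $cw^\xi$ on the positive orthant, with $\xi$ in

$$\Xi=\Big\{\xi\ge0:\ \sum_X\xi_i=\kappa,\ \sum_Y\xi_i=1\Big\}.$$

**LEMMA 1.** *Let $w\in V$, let $w_j$ be finitely many points of $V_+$, and let the weights $\lambda_j>0$ have sum $1$. If $|w|\le\prod w_j^{\lambda_j}$, then $|A(w)|\le\prod A(w_j)^{\lambda_j}$.*

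PROOF. Assign each $w_j$ to one of $V_1,V_2$ containing it. By adding points of small weight and passing to the limit, we may suppose that both classes occur. By homogeneity, we may suppose that every $x_j$ is a probability vector, and that $y_j=\mathbf 1$ in the second class. There $A(w_j)=1$.

Let the second class have total weight $\lambda_0$. The weighted geometric mean of its $x_j$ is dominated by a probability vector $x_0$. With products now running over the first class, we have

$$|x|\le x_0^{\lambda_0}\prod x_j^{\lambda_j},\qquad |y|\le\prod y_j^{\lambda_j}.$$

We must show that $|A(w)|\le\Pi$, where $\Pi=\prod\langle y_j,Tx_j\rangle^{\lambda_j}$.

Let $w\in V_1$. By continuity we may suppose $s(x)\neq0$. Take the list of the second kind whose measures are $x/s(x)$ and the $x_j$, with exponents $1/\lambda_0$ and $-\lambda_j/\lambda_0$. Then $H_E^{\lambda_0}\le|s(x)|^{-1}$. Hölder's inequality and (4.1) give

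$$|\langle y,Tx\rangle|\le\sum_Y\prod(y_j\,Tx_j)^{\lambda_j}\cdot|Tx|\prod(Tx_j)^{-\lambda_j}\le\Pi\,|s(x)|\,H_F^{\lambda_0}\le\Pi\,|s(x)|^{1-\kappa}.$$

Let $w=(x,\zeta\mathbf 1)\in V_2$. Take the list of the first kind with measures $x_j$ and exponents $\alpha_j=\lambda_j/(1-\lambda_0)$. Hölder's inequality gives $|s(x)|\le H_E^{1-\lambda_0}$. Hence

$$|A(w)|=|\zeta||s(x)|^\kappa\le|\zeta|H_F^{1-\lambda_0}\le\Big[\sum_Y\prod(y_j\,Tx_j)^{\alpha_j}\Big]^{1-\lambda_0}\le\Pi.\qquad\blacksquare$$

Let $\hat A$ be the supremum of the monomials which do not exceed $A$ on $V_+$. For positive $w_*$,

$$\log\hat A(w_*)=\max_{\xi\in\Xi}\ \inf\ \sum_j\lambda_j\big[\log A(w_j)+\xi\cdot(\log w_*-\log w_j)\big],$$

the infimum being over finitely supported probability measures on $V_+$. The expression is affine in the measure, and affine and continuous on the compact convex set $\Xi$. By the minimax theorem [8] the two operations may be interchanged.

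The maximum over $\xi$ is the value taken by $\sum\lambda_j\log A(w_j)$ after the $x_j$ and the $y_j$ are multiplied by the two least constants that make $\prod w_j^{\lambda_j}\ge w_*$. Lemma 1 therefore yields

**LEMMA 2.** *The function $\log\hat A$ is finite and convex in $\log w$, with subgradients in $\Xi$. If $w\in V$ and $|w|\le w_*$, then $|A(w)|\le\hat A(w_*)$. At each point of $V_+$, $A$ is equal to some monomial which does not exceed it on $V_+$.*

Since $r(E,F_\epsilon)\ge r(E,F)$, Lemma 2 also applies to $A_1$.

**5. A smooth extension.** The envelope extends $A$ convexly from $V_+$, but it may have corners. We use the noise to replace it by an analytic function. The method combines local convex extensions, as in Ghomi [9], with Richberg's patching by maxima [10].

Let $\mathbb A$ be the complex affine space $\{s(x)=t(y)=1\}$, and let $S$ be the compact set of its nonnegative points. Choose real affine coordinates $(v_0,v_1,v_2)$ on $\mathbb A$, in three possibly empty blocks, such that $V_i\cap\mathbb A=\{v_i=0\}$ for $i=1,2$. This is possible because $V_1$ restricts only $x$ and $V_2$ only $y$. A function $R$ on $\mathbb A$ is always extended homogeneously, as $\sigma(w)R(x/s(x),y/t(y))$.

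The logarithm of a positive homogeneous function will be regarded as a function of $u=\log w$. It is determined by its restriction to

$$U=\Big\{u:\ \sum_Xu_i=\sum_Yu_i=0\Big\},$$

which we identify, by scaling, with the positive part of $S$. Hessians are taken on $U$, and gradients with respect to all of $u$. The Hessian of $\log\sigma$ is positive definite, and for positive functions $B_1,B_2$,

$$\nabla^2\log(B_1+B_2)\ge\frac{B_1\nabla^2\log B_1+B_2\nabla^2\log B_2}{B_1+B_2}. \tag{5.1}$$

Put $\psi_0=\log\hat A_1$.

**LEMMA 3.** *Near each point $q$ of $V_+$ in $U$ there is a smooth convex function $\psi_q\le\psi_0$, with gradient in $\Xi$, which equals $\log A_1$ on $V_+$.*

PROOF. Take a monomial $\mu$ which is below $A$ on $V_+$ and equal to it at $q$. The function $\log[(1-\epsilon)\mu+\epsilon\sigma]$ has positive definite Hessian and positive gradient. If $\ell$ is its tangent affine function at $q$, then

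$$D(u):=\log A_1-\ell\ge c\min(|u-q|^2,|u-q|)\quad\text{on }V_+. \tag{5.2}$$

We alter $D$ near $q$, keeping its values on $V_+$, so that it has a nondegenerate minimum at $q$. That property does not depend on the coordinates, and we use $(v_0,v_1,v_2)$.

If $q$ lies only in $V_1$, take $\tilde D=D(v_0,0,v_2)+|v_1|^2$. The case of $V_2$ alone is similar.

If $q$ lies in both, (5.2) shows that the gradient of $D$ vanishes at $q$. It also shows that the Hessian $(D_{ij})$ is positive definite on the blocks $(v_0,v_1)$ and on the blocks $(v_0,v_2)$. Obtain $\tilde D$ by adding a bilinear form in $v_1,v_2$, chosen to make the mixed block equal to $D_{10}D_{00}^{-1}D_{02}$. This form vanishes on $V$. The Schur complement of $D_{00}$ is now block diagonal and positive definite, as required.

On a small ball $O$ about $q$, the function $\psi_q=\ell+\tilde D$ is convex and has gradient in $\Xi$. Let $\ell'$ be its tangent function at a point $q'$. Then $\ell'\le\log A_1$ on $V_+\cap O$. As $q'\to q$ we have $|\ell'-\ell|\le o(1)(1+|u-q|)$. By (5.2), $\ell'\le\log A_1$ on the rest of $V_+$ as well, once $q'$ is close enough to $q$. For such $q'$ the definition of $\hat A_1$ gives $\psi_q(q')=\ell'(q')\le\psi_0(q')$. $\blacksquare$

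**LEMMA 4.** *Let $B$ be a closed ball in $U$. There is $c_0>0$ such that, for every $\delta>0$, some real polynomial $\Psi$ on $\mathbb A$ has the following properties.*

(a) *$\Psi=A_2$ on $V\cap\mathbb A$.*

(b) *On $B$, $\Psi$ and its first partial derivatives are positive, and $\nabla^2\log\Psi\ge c_0I$.*

(c) *If $w\in V$, $w_*\in S$ represents a point of $B$, and $|w|\le w_*$, then $|A_2(w)|\le\Psi(w_*)+\delta$.*

PROOF. Let $B'$ be a larger closed ball. Cover $V_+\cap B'$ by finitely many neighborhoods $O_1,\dots,O_J$ carrying functions $\psi_1,\dots,\psi_J$ from Lemma 3. Choose smooth $\chi_j:U\to[-4,4]$, equal to $-4$ outside a compact subset of $O_j$, so that at each point of $V_+\cap B'$ some $\chi_j$ equals $4$.

Let $M(t_0,\dots,t_J)$ be the expectation of $\max_j(t_j+Z_j)$, where the $Z_j$ are independent with a smooth density supported in $[-1,1]$. Then $M$ is smooth, convex and nondecreasing, and it commutes with the addition of a constant to all its arguments. An argument lying more than $2$ below another may be omitted.

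For $\eta>0$ let $\psi_*$ be a mollification of the Lipschitz function $\psi_0$ with $|\psi_*-\psi_0|\le\eta$. Put

$$\psi=\eta M\Big(\frac{\psi_*}\eta,\frac{\psi_1}\eta+\chi_1,\dots,\frac{\psi_J}\eta+\chi_J\Big)-\eta M(0,\chi_1,\dots,\chi_J).$$

Since $\psi_j\le\psi_0$, the argument containing $\psi_j$ may be omitted wherever $\chi_j=-4$. Hence $\psi$ is defined and smooth on all of $U$.

On $V_+\cap B'$ the first argument of each $M$ may be omitted, and every $\psi_j$ that is defined equals $\log A_1$. Thus $\psi=\log A_1$ there.

The partial derivatives of $M$ are nonnegative and have sum $1$. It follows that $|\psi-\psi_0|\le C\eta$, that $\nabla\psi$ is within $C\eta$ of $\Xi$, and that $\nabla^2\psi\ge-C\eta I$, with $C$ independent of $\eta$.

The function $\Psi_1=(1-\epsilon)e^\psi+\epsilon\sigma$ equals $A_2$ on $V_+\cap B'$. By (5.1), for all small $\eta$ it satisfies (b) with a constant $2c_0$ independent of $\eta$. By Lemma 2, for small $\eta$ it also satisfies (c) with $\delta/2$.

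Multiply $\Psi_1-A_2$ by a smooth cutoff equal to $1$ near $B$ and supported inside $B'$. The result is a smooth function on the real points of $\mathbb A$ which vanishes on $V$. Approximate it in $C^2$, on a large coordinate box centered at the origin, by polynomials $R$. The polynomials

$$R(v_0,v_1,v_2)-R(v_0,0,v_2)-R(v_0,v_1,0)+R(v_0,0,0)$$

have the same limit and vanish on all of $V\cap\mathbb A$. Adding a sufficiently close one to $A_2$ gives $\Psi$. $\blacksquare$

To reach the boundary of $S$ we use the linear map

$$\Lambda(x,y)=\big((1-\epsilon)x+\epsilon s(x)\bar P,\ (1-\epsilon)y+\epsilon t(y)\mathbf 1\big).$$

It has nonnegative entries and preserves $s$, $t$, $V_1$ and $V_2$. Direct substitution gives $A_2\circ\Lambda=A_4$. The set $\Lambda(S)$ is a compact set of positive points. Choose $B$ with $\Lambda(S)$ in its interior, and define

$$\Phi=(1-\epsilon)\Psi\circ\Lambda+\epsilon\sigma .$$

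Then $\Phi=A_5$ on $V\cap\mathbb A$, and $\Phi$ and its first partial derivatives are positive on $S$. Each coordinate of $\log(\Lambda e^u)$ is convex in $u$, so Lemma 4(b) and (5.1) show that $\log\Phi$ is convex.

It remains to bound $\Phi$ at complex points. We claim that there is a neighborhood $\mathcal N$ of $S$ in $\mathbb A$, *independent of $\delta$*, such that

$$|\Psi(\Lambda w)|\le\Psi(\Lambda|w|),\qquad w\in V\cap\mathcal N. \tag{5.3}$$

Write $\Lambda w=q+\mathrm i\gamma$ with $q,\gamma$ real. The complex line $q+\zeta\gamma$ lies in $V\cap\mathbb A$, and $q$ is interior to $B$ if $\mathcal N$ is small. Let $\xi\in\Xi$ be the gradient of $\log\Psi$ at $q$, and put

$$e(\zeta)=\log\Psi(q+\zeta\gamma)-\log\Psi(q)-\xi\cdot[\log(q+\zeta\gamma)-\log q].$$

By Lemma 4(b), $e(0)=e'(0)=0$ and $e''(0)\ge c|\gamma|^2$. On this line $\Psi$ is the fixed function $A_2$. Hence, for small $\gamma$, $|e'''(\zeta)|\le C|\gamma|^3$ on $|\zeta|\le1$, and neither constant depends on $\delta$. So $\operatorname{Re}e(\mathrm i)\le0$ if $\mathcal N$ is small. Since $|\Lambda w|\le\Lambda|w|$ and $\log\Psi$ is convex on $B$,

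$$\log|\Psi(\Lambda w)|\le\log\Psi(q)+\xi\cdot[\log\Lambda|w|-\log q]\le\log\Psi(\Lambda|w|).$$

This proves (5.3). The same argument proves the inequality in (5.3) for all $w\in\mathbb A$ in some neighborhood of $S$, which now depends on $\Psi$. In either case

$$|\Phi(w)|\le\Phi(|w|)-\tfrac12\epsilon\,[\sigma(|w|)-1]. \tag{5.4}$$

On $\mathbb A$ the function $\sigma(|w|)$ is at least $1$, equals $1$ only on $S$, and tends to infinity with $w$. It is therefore bounded away from $1$ outside $\mathcal N$. For $w\in V\cap\mathbb A$, Lemma 4(c) gives

$$|\Psi(\Lambda w)|\le\Psi(\Lambda|w|)+\delta\sigma(|w|).$$

For small $\delta$, (5.4) thus holds on all of $V\cap\mathbb A$. We fix such a $\delta$.

For $x\ne0$ and $y\neq0$ put $\Delta(w)=1-|\sigma(w)|/\sigma(|w|)$. This is unchanged when $x$ and $y$ are multiplied by nonzero complex numbers. The ratio $\Phi/\sigma$ is bounded on nonnegative vectors, and the points with $\sigma\ne0$ are dense in $V$. From (5.4) we obtain

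**LEMMA 5.** *There are $0<c_1,\eta_0<1$ such that, for $x\neq0$ and $y\ne0$,*

$$\begin{aligned}|\Phi(w)|&\le[1-c_1\Delta(w)]\,\Phi(|w|)&&\text{if }\Delta(w)<\eta_0,\\ |A_5(w)|&\le[1-c_1\Delta(w)]\,\Phi(|w|)&&\text{if }w\in V.\end{aligned} \tag{5.5}$$

**6. Polynomials with positive coefficients.** We use three classical results of several complex variables [11], [12].

(i) A complete, logarithmically convex Reinhardt domain is a domain of holomorphy.

(ii) On a domain of holomorphy, local meromorphic functions whose differences are holomorphic are the principal parts of one global meromorphic function.

(iii) On such a domain, a function on a closed analytic subset which extends holomorphically near each point extends holomorphically to the whole domain.

The use of (ii) to make a local peak global goes back to Rossi [13].

Put $\Theta=\Phi^a$. This is a rational function of degrees $(b,a)$ in $(x,y)$. It is holomorphic on $W=\{\Delta<\eta_0\}$ and equal to the polynomial $A_5^a$ on $V\cap W$. The function $\Theta(|w|)$ is continuous if it is given the value $0$ when $x=0$ or $y=0$. Choose $R_0>1$ with $1/R_0>1-c_1\eta_0/2$. By (i),

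$$\Omega=\{w:\Theta(|w|)<R_0\}$$

is a domain of holomorphy.

Let $Z=\{w\in\Omega\cap W:\Theta(w)=1\}$. By (5.5), on $Z$ we have $\Delta<\eta_0/2$ and $\Theta(|w|)\ge1$. Hence $Z$ is closed in $\Omega$. The second line of (5.5) shows that the zeros of $1-A_5^a$ in $V\cap\Omega$ are exactly the points of $V\cap Z$.

By (ii) there is a function $\Gamma$, holomorphic on $\Omega\setminus Z$, such that $\Gamma-(1-\Theta)^{-1}$ is holomorphic on $\Omega\cap W$. The restriction of $\Gamma-(1-A_5^a)^{-1}$ to $V$ then extends holomorphically near every point of $V\cap\Omega$. Subtracting the extension given by (iii), we arrange that

$$\Gamma=(1-A_5^a)^{-1}\quad\text{on }(V\cap\Omega)\setminus Z. \tag{6.1}$$

These properties survive averaging $\Gamma(w)$ with $\overline{\Gamma(\bar w)}$. They also survive averaging over the compact group of maps $(x,y)\mapsto(\lambda x,\lambda'y)$ with $|\lambda|=|\lambda'|=1$ and $\lambda^b\lambda'^a=1$. After both operations the Taylor series of $\Gamma$ is $\sum_NG_N$, where $G_N$ is a real polynomial of degrees $(bN,aN)$. The series converges where $\Theta(|w|)<1$, and (6.1) gives

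$$G_N=A_5^{aN}\quad\text{on }V. \tag{6.2}$$

Fix $1<R_1<R_0$, and let $w$ range over the compact set where $s(|x|)=\Theta(|w|)=1$. Consider $\Gamma(x,\zeta y)=\sum G_N(w)\zeta^{aN}$. If $\Delta(w)\ge3\eta_0/4$, this is holomorphic for $|\zeta|^a<R_0$. If $\Delta(w)\le3\eta_0/4$, it becomes so when $(1-\zeta^a\Theta(w))^{-1}$ is subtracted. In both cases the holomorphic function is bounded on $|\zeta|^a=R_1$, uniformly in $w$. Cauchy's inequality and homogeneity give, uniformly for $x\ne0$ and $y\neq0$,

$$G_N(w)=\Theta(w)^N\,\mathbf 1\{\Delta(w)<3\eta_0/4\}+O\big(R_1^{-N}\Theta(|w|)^N\big). \tag{6.3}$$

The next argument is of the kind used to study positive coefficients in large powers; see De Angelis [14] and, for a related criterion in several variables, Tan and To [15].

**LEMMA 6.** *For all large $N$, every coefficient of degrees $(bN,aN)$ in $G_N$ is positive.*

PROOF. Suppose that, for infinitely many $N$, the coefficient $c_\nu$ of some $w^\nu$ is not positive. Pass to a subsequence on which each $\nu_i$ is constant or tends to infinity. We may also suppose that $\nu_{i_1},\nu_{i_2}\ge cN$ for fixed $i_1\in X$ and $i_2\in Y$.

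Let $\omega$ maximize $w^\nu/\Theta(w)^N$ on the face of $S$ where $w_i=0$ whenever $\nu_i=0$. The maximum is interior to the face, and the function is invariant under both scalings. Hence

$$\nu_i=N\omega_i\,\partial_i\log\Theta(\omega)\quad\text{for all }i, \tag{6.4}$$

where $\partial_i=\partial/\partial w_i$. These derivatives are positive and continuous on $S$, so $c\nu_i\le N\omega_i\le C\nu_i$. We may suppose that $\omega$ converges.

Let $I$ be the set of indices other than $i_1,i_2$ with $\nu_i>0$, and put $\varphi_i=0$ outside $I$. The exponents at $i_1,i_2$ are determined by the others, so

$$\frac{c_\nu\omega^\nu}{\Theta(\omega)^N}=\int_{[-\pi,\pi]^I}\frac{G_N(\omega e^{\mathrm i\varphi})}{\Theta(\omega)^N}\,e^{-\mathrm i\nu\cdot\varphi}\,\frac{d\varphi}{(2\pi)^{|I|}}. \tag{6.5}$$

For probability weights $p_i$ one has

$$\Big|\sum p_ie^{\mathrm i\varphi_i}\Big|^2=1-\sum_{i,j}p_ip_j[1-\cos(\varphi_i-\varphi_j)].$$

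Since $\omega_{i_1},\omega_{i_2}\ge c$, this gives $\Delta(\omega e^{\mathrm i\varphi})\ge c\sum\omega_i\varphi_i^2$. By (5.5), the contribution of the main term of (6.3) to the integrand has modulus at most $\exp(-c\sum\nu_i\varphi_i^2)$.

Split $I$ into $I_0$, where $\nu_i$ is constant, and $I_\infty$. For $i\in I_\infty$ substitute $\varphi_i=t_i/\sqrt{\nu_i}$. Put $h_i=\omega_i(e^{\mathrm i\varphi_i}-1)$. Then $\sqrt Nh_i\to0$ on $I_0$, while on $I_\infty$ it tends to $\mathrm it_i$ times a real constant. By (6.4) and Taylor's formula, the logarithm of the main term in the integrand is, pointwise,

$$\sum_I\nu_i(e^{\mathrm i\varphi_i}-1-\mathrm i\varphi_i)+\frac N2\sum_{i,j}h_ih_j\,\partial_i\partial_j\log\Theta(\omega)+o(1).$$

This converges to $\sum_{I_0}\nu_i(e^{\mathrm i\varphi_i}-1-\mathrm i\varphi_i)-q(t)$, where $q$ is a real quadratic form. The preceding bound shows that $q$ is positive definite and justifies dominated convergence.

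Multiply (6.5) by $\prod_{I_\infty}\sqrt{\nu_i}$. The error term of (6.3) still tends to zero, and the product tends to

$$\prod_{I_0}\frac{e^{-\nu_i}\nu_i^{\nu_i}}{\nu_i!}\ \int e^{-q(t)}\frac{dt}{(2\pi)^{|I_\infty|}}>0.$$

This contradicts $c_\nu\le0$. $\blacksquare$

By (6.2) and Lemma 6, $G_N$ satisfies (4.2) for $F$ with noise added five times. As $\epsilon$ was arbitrary, we have shown for finite sample spaces, and every $0<\epsilon<1$, that

$$a/b\le r(E,F)\ \Longrightarrow\ E^{bN}\succeq(F_\epsilon)^{aN}\ \text{ for all large }N. \tag{6.6}$$

**7. Arbitrary distributions.** Given $E$ and $\epsilon$, we first find a system $E'$ with finite sample space such that

$$E\ge E'\ge E_\epsilon. \tag{7.1}$$

The vector $h=(dP_\theta/d\bar P-1)_{\theta\le k}$ is bounded and has mean zero under $\bar P$. Work in the smallest linear space containing it almost surely. Partition the sample space, up to a null set, into finitely many cells of positive measure on which $h$ varies by at most $\delta$. Let $J(x)$ be the cell of $x$, let $h_j$ be the mean of $h$ on cell $j$, and let $E'$ be the observation of $J$.

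As $\delta\to0$, the covariance matrix $\Sigma$ of $h_J$ tends to that of $h$, which is nonsingular on this space. For small $\delta$, therefore,

$$K(dx\mid j)=(1-\epsilon)\bar P(dx\mid j)+\big[\epsilon+(1-\epsilon)\langle\Sigma^{-1}h_j,\ h(x)-h_{J(x)}\rangle\big]\bar P(dx)$$

is nonnegative. Its total mass is $1$. Applied to the probabilities $\bar P(J=j)(1+h_{j,\theta})$, it gives the density

$$(1-\epsilon)(1+h_{J,\theta})+\epsilon+(1-\epsilon)(h_\theta-h_{J,\theta})=(1-\epsilon)(1+h_\theta)+\epsilon .$$

This proves (7.1).

Similarly choose a finite $F'$ with $F_\epsilon\ge F'\ge(F_\epsilon)_\epsilon$. By (3.4), $r(E',F')\ge r(E_\epsilon,F_\epsilon)=r(E,F)$. Apply (6.6) to $E'$ and $F'$. The system $(F')_\epsilon$ is sufficient for $F$ with noise added three times, and $\epsilon$ is again arbitrary. Together with Theorem 1 and (3.5), this proves

**THEOREM 2.** *Let $E$ and $F$ be any two systems of $k$ distributions, and let $0<\epsilon<1$. If $a,b$ are positive integers with $a/b\le r(E,F)$, then $E^{bN}\succeq(F_\epsilon)^{aN}$ for all sufficiently large $N$. Consequently*

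$$\rho(E,F)\le r(E,F)\le\rho(E,F_\epsilon),\qquad\lim_{\epsilon\to0}\rho(E,F_\epsilon)=r(E,F).$$

**8. Removal of the noise.** Let $\mathcal K_E$ be the closed convex hull of the support, under $\bar P$, of the likelihood vector $(dP_\theta/d\bar P)_{\theta\le k}$. Its barycenter $\mathbf 1$ is a relative interior point. The members of $\mathcal C(E)$ represent the affine functions which are positive on $\mathcal K_E$ and equal to $1$ at $\mathbf 1$.

By separation, $\mathcal C(E)\subset\mathcal C(F)$ means $\mathcal K_F\subset\mathcal K_E$. If this fails, $\rho=r=0$ by Theorem 1. If $\mathcal K_F$ lies in the relative interior of $\mathcal K_E$, it lies in $(1-c_2)\mathcal K_E+c_2\mathbf 1$ for some $0<c_2<1$, and then

$$g_p\ge c_2\quad\text{for all }p\in\mathcal C(E). \tag{8.1}$$

**THEOREM 3.** *If $\mathcal K_F$ lies in the relative interior of $\mathcal K_E$, then $\rho(E,F)=r(E,F)>0$. Thus $\rho(E,F)=r(E,F)$, except possibly when $\mathcal K_F\subset\mathcal K_E$ and $\mathcal K_F$ meets the relative boundary of $\mathcal K_E$.*

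PROOF. As in Section 4, $g_z$ is a linear function of $f_z$. The functions $f_z$ form a space of finite dimension, on which all norms are equivalent. In particular $f_p$ and $g_p$ are uniformly bounded for $p\in\mathcal C(E)$.

*Positivity.* Replacing $E$ by the $E'$ of (7.1), with small $\epsilon$, preserves (8.1) with a smaller constant, since $\mathcal C(E')\subset\mathcal C(E_\epsilon)$. For this step we may therefore suppose that $X$ is finite.

Extend $P_z\mapsto g_z$ to a real linear map $x\mapsto g(x)$ into the span of the $g_z$, with $\int g(x)\,d\bar Q=s(x)$. On the probability simplex in $\mathbb R^X$ consider the polynomial

$$\tilde g(x)=1+[1-\operatorname{dist}(x,L)^2]^l\,[g(x)-1].$$

Its coefficients are bounded functions on the sample space of $F$. It has integral $1$ and equals $g(x)$ on $L$. For large $l$ it is at least $c_2/2$ throughout the simplex: near $L$ it is a convex combination of $1$ and $g(x)\ge c_2/2$, and elsewhere it is close to $1$.

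Write $\tilde g(x)=\sum_\mu\binom n\mu x^\mu k_\mu$ on the simplex. The Bernstein coefficients of a polynomial satisfy $k_\mu=\tilde g(\mu/n)+O(1/n)$, uniformly for bounded degree and coefficients, as in Pólya's theorem [16]. For large $n$ the $k_\mu$ are positive, and by uniqueness of the expansion each has integral $1$. They define a kernel showing that $E^n\succeq F^1$. Hence $r(E,F)\ge1/n$.

*Continuity.* For $0\le\eta\le\eta_1=c_2/2$ let $F^{(\eta)}$ have densities $(1+\eta)g_\theta-\eta$. This is a system of probability measures satisfying (8.1) with $c_2/2$. For $\eta>0$, $F$ is a noisy version of it, so Theorem 2 gives $\rho(E,F)\ge r(E,F^{(\eta)})$.

Put $\kappa=1/r(E,F)$ and $\kappa_1=1/r(E,F^{(\eta_1)})$. Both are finite by the first step. Write $H_\eta$ for the transform of $F^{(\eta)}$ and $h=|\log H_E|$. It suffices to prove, uniformly over lists and for small $\eta$, that

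$$|\log H_\eta|\le(\kappa+C\eta)h. \tag{8.2}$$

Let $\lambda=\eta/\eta_1$. For lists of the first kind, concavity gives

$$H_\eta\ge(1-\lambda)e^{-\kappa h}+\lambda e^{-\kappa_1h}\ge e^{-(\kappa+\lambda\kappa_1)h}.$$

For the second kind, convexity gives $H_\eta\le(1-\lambda)e^{\kappa h}+\lambda e^{\kappa_1h}$, which implies (8.2) when $h\le1$. There remain the lists of the second kind with $h>1$. Put $\alpha=\alpha_0$ and $z=z_0$, and let $C_0\ge2$ be a constant to be fixed below.

Suppose first that $\alpha\le C_0h$. The number $H_0^{1/\alpha}\ge1$ is the $L^\alpha(\bar Q)$ norm of $g_z\prod_{j\ge1}g_{z_j}^{\alpha_j/\alpha}$. The product over $j$ lies between two positive constants, and passing to $F^{(\eta)}$ multiplies it by $1+O(\eta)$. The first factor becomes at most $(1+\eta)|g_z|+\eta$ in modulus. Minkowski's inequality gives $\log H_\eta\le\log H_0+C\eta\alpha$, and (8.2) follows.

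Suppose next that $\alpha>C_0h$. The constants in this case do not depend on $C_0$. Put

$$\gamma_j=-\frac{\alpha_j}{\alpha-1},\qquad p=\sum_{j\ge1}\gamma_jz_j,\qquad \tau=\prod_{j\ge1}f_{z_j}^{\gamma_j}\le f_p .$$

By Hölder's inequality,

$$1\le\int|f_z|\,d\bar P\le e^{h/\alpha}\Big(\int\tau\,d\bar P\Big)^{1-1/\alpha}.$$

Thus $f_z$ is uniformly bounded, and both $f_p-\tau$ and $|f_z|-\operatorname{Re}f_z$ have integrals $O(h/\alpha)$. The second of these functions is at least $c(\operatorname{Im}f_z)^2$. For the first we use the inequality of Cartwright and Field [17]: for numbers in $(0,C]$, the weighted arithmetic mean exceeds the geometric mean by at least the variance divided by $2C$. It follows that

$$\|\operatorname{Im}f_z\|^2+\sum\gamma_j\|f_{z_j}-f_p\|^2=O(h/\alpha). \tag{8.3}$$

Let $D=\|\operatorname{Re}f_z-f_p\|$, which is bounded. The function $\operatorname{Re}f_z-f_p$ has mean zero. By equivalence of the $L^1$ and $L^\infty$ norms, it is at least $cD$ on a set of measure at least $c$. On that set Bernoulli's inequality gives

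$$|f_z|^\alpha\tau^{1-\alpha}\ge f_p(1+cD/f_p)^\alpha\ge\tfrac12cD\alpha\,(1+cD/C)^{\alpha/2}.$$

If $D\alpha\ge1$, this implies $e^h\ge ce^{cD\alpha}$. Since $h>1$, in every case

$$\|\operatorname{Re}f_z-f_p\|=O(h/\alpha). \tag{8.4}$$

The estimates (8.3) and (8.4) hold also for $g$, in the supremum norm. Fix $C_0$ so large that $\operatorname{Re}g_z\ge c_2/2$. The logarithm of the ratio of the integrands of $H_\eta$ and $H_0$ is

$$\alpha\operatorname{Re}\ell(g_z)-(\alpha-1)\sum\gamma_j\ell(g_{z_j}),\qquad\ell(v)=\log[1+\eta(1-1/v)].$$

For small $\eta$, the function $\ell$ and its first two derivatives are $O(\eta)$ on $\operatorname{Re}v\ge c_2/2$. Expand about the real number $g_p$. The linear terms in the sum cancel, and (8.3) and (8.4) bound the whole expression by $C\eta h$. This proves (8.2) and the theorem. $\blacksquare$

**9. Samples of equal size.** When $r=1$ the complex vectors can be eliminated. Suppose that $H_E\ge H_F$ for lists of the second kind with $z_0$ real. By homogeneity in $z_0$ and continuity, the inequality holds for real $z_0$ without the condition $s(z_0)=1$. The average of $|\operatorname{Re}(e^{\mathrm i\varphi}v)|^\alpha$ over $\varphi$ is a constant multiple of $|v|^\alpha$, so it then holds for complex $z_0$. Theorems 1 and 2, with (3.5), now give

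**THEOREM 4.** *The following are equivalent, and each is equivalent to $r(E,F)=1$.*

(a) *For every $0<\epsilon<1$, $\ E^n\succeq(F_\epsilon)^n$ for all sufficiently large $n$.*

(b) *For every $0<\epsilon<1$, $\ E^n\succeq(F_\epsilon)^n$ for some $n\ge1$.*

(c) *$\mathcal C(E)\subset\mathcal C(F)$; $\ H_E\le H_F$ for all lists of the first kind; and $H_E\ge H_F$ for all lists of the second kind with $z_0$ real.*

Fix $E$ and a finite sample space for $F$. By (3.1) and the convexity properties of the transforms, the systems $F$ satisfying (c) form a convex set. It contains every system whose $k$ members coincide. If $F$ is a relative interior point, the segment from $(\bar Q,\dots,\bar Q)$ to $F$ can be prolonged within the set, so $F$ is a noisy version of a member. Off the relative boundary of this set, therefore, (c) is necessary and sufficient for $E^n\succeq F^n$ to hold for all large $n$, with no noise added.

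For two states let

$$\phi_E(p)=\tfrac12\big[1-\|pP_1-(1-p)P_2\|\big],$$

where $\|\cdot\|$ is total variation mass. This is the envelope of the simple decision functions in [1], with both losses equal to $1$. If $r(E,F)=1$, the lists with $d=0$ give $\|P_z\|\ge\|Q_z\|$ for all real $z$, and hence $\phi_E\le\phi_F$. By Blackwell's theorem for two states [3], $\phi_E\le\phi_F$ is equivalent to $E\ge F$. We conclude

**THEOREM 5.** *Let $k=2$. If $\phi_E\le\phi_F$, then $E^n\succeq F^n$ for every $n$. Otherwise $r(E,F)<1$, and $E^n\succeq F^n$ holds for no $n\geq 1$.*

For example, let $E$ report the state with probability $1-q$ and a blank otherwise. Let $F$ report the wrong state with probability $\delta$, where $0<2\delta<q<4\delta(1-\delta)$. The Fisher information for the mixing proportion $p$ is $(1-q)/[p(1-p)]$ under $E$, and at most $(1-2\delta)^2/[p(1-p)]$ under $F$. It is thus larger under $E$ at every $p$. Yet $\phi_E(\frac12)=q/2>\delta=\phi_F(\frac12)$, and Theorems 3 and 5 give $0<\rho(E,F)=r(E,F)<1$.

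With more than two states, compounding does change the order. Let $E$ again report the state with probability $1-q$ and a blank otherwise. Let $F$ report a state $y$ with probabilities

$$Q_z(y)=\frac{s(z)-\gamma z_y}{k-\gamma},\qquad y=1,\dots,k,\quad0<\gamma<1,$$

so that the true state is the least likely report. If a kernel $K$ carries $E$ to $F$, every $Q_\theta$ dominates $qK(\cdot\mid\text{blank})$. Hence $E\ge F$ requires

$$q\le\sum_y\min_\theta Q_\theta(y)=\frac{k(1-\gamma)}{k-\gamma}. \tag{9.1}$$

Now let $2\le n<k$ and write $s=s(z)$. For distinct $y_1,\dots,y_n$, telescoping gives

$$\prod_{i=1}^n(s-\gamma z_{y_i})=(1-\gamma)s^n+\gamma s^{n-1}\Big(s-\sum_iz_{y_i}\Big)+\gamma\sum_iz_{y_i}s^{n-i}\Big[s^{i-1}-\prod_{j<i}(s-\gamma z_{y_j})\Big].$$

All three terms have nonnegative coefficients. For sequences with a repetition, count the whole product as a term of the third type. Divide by $(k-\gamma)^n$ and sum over all sequences. The three types contribute $\pi_0s^n$, $\pi_1s^n$ and $(1-\pi_0-\pi_1)s^n$, where

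$$\pi_0=(1-\gamma)\frac{k(k-1)\cdots(k-n+1)}{(k-\gamma)^n},\qquad\pi_1=\gamma\frac{(k-1)\cdots(k-n)}{(k-\gamma)^n}.$$

As in (4.2), polynomials of degree $l$ with nonnegative coefficients and sum $s^l$ define a kernel from $l$ exactly observed states. So $Q_p^n$ can be produced from $0$, $1$ or $n$ exact observations, used with probabilities $\pi_0$, $\pi_1$ and $1-\pi_0-\pi_1$.

The number of exact observations supplied by $E^n$ is binomial, with a law not depending on $p$. It is stochastically at least the number required if

$$q^n\le\pi_0,\qquad(1-q)^n\ge1-\pi_0-\pi_1. \tag{9.2}$$

Thus (9.2) implies $E^n\succeq F^n$.

For $k=3$, $n=2$, $\gamma=0.9$ and $q=0.3$, (9.2) reads $0.09\le60/441$ and $0.49\ge201/441$. Both hold, while (9.1) would require $q\le1/7$. For arbitrary $q$ and $\gamma$ in $(0,1)$, choose $n\ge2$ with $q^n<1-\gamma$. As $k\to\infty$ we have $\pi_0\to1-\gamma$ and $\pi_1\to\gamma$, so that (9.2) eventually holds. Taking $q$ and $\gamma$ near $1$ completes the proof of

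**THEOREM 6.** *There are systems of three distributions with $E^2\succeq F^2$ but not $E\ge F$. Moreover, for each $0<\delta<1$ there are $k$, $n$ and $F$ with the following property. Observing each state with probability $\delta$ suffices to reproduce exactly the unlabelled $F$-observations of all $n$ components. Reproducing $F$ in a single component requires its state to be observed with probability greater than $1-\delta$.*

Two matters are left unsettled. The proof of Theorem 2 gives no usable bound for the first $N$ at which the kernel exists. And when $\mathcal K_F$ lies in $\mathcal K_E$ and touches its relative boundary, as happens for two pairs of normal distributions differing in their means, we have proved the formula for the rate only in the limit of vanishing noise.
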